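# A SHORT PROOF OF THE REGRET BOUNDS FOR ROBUST RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CoRAL and JoRAL (Anonymous, 2026) align a language model by maximizing a distributionally robust value computed from a learned reward. Their $O(\sqrt{d/n})$ regret bounds were obtained by applying a chaining lemma to five remainder terms. We give one short proof for both algorithms. Monotonicity removes the reward estimation error, and treating the dual variables as parameters leaves a single empirical process. A two-point comparison bounds that process by a linear Gaussian one. The proof needs no covering numbers, chaining or symmetrization, and it imports only Hoeffding's lemma and the bounded difference inequality. It gives a sharper bound, from which the original inequalities follow with their stated constants.

## 1 INTRODUCTION

Reinforcement Learning from Human Feedback (RLHF) adapts a large language model (LLM) using comparisons between its responses. We study the following model of the procedure.

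*1st Step: Supervised Pre-training.* A reference policy $\pi_{\theta_0}$ maps each context $s\in\mathcal S$ to a distribution on a finite response set $\mathcal A$.

*2nd Step: Reward Modeling.* The data $\mathcal D=\{(s_i,a_i^0,a_i^1,w_i)\}_{i\le n}$ are i.i.d., with $s_i\sim P$ and $a_i^0,a_i^1$ drawn independently from $\pi_{\theta_0}(\cdot\mid s_i)$. Rewards are linear, $r_\phi(s,a)=\langle\phi,\psi(s,a)\rangle$. Given the context and responses, the label $w_i\in\{0,1\}$ has mean $\sigma(\langle\phi^*,x_i\rangle)$, where $\sigma$ is the sigmoid and
$$x_i=\psi(s_i,a_i^1)-\psi(s_i,a_i^0).$$

*3rd Step: RL Alignment Fine-Tuning.* The policy is optimized for the fitted reward, with a KL penalty of weight $\beta\ge0$ toward $\pi_{\theta_0}$.

Anonymous (2026), henceforth *the source paper*, makes the last step distributionally robust (DR) and bounds the regret of the two resulting algorithms. Three features make that analysis long.

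First, the robust value is the logarithm of an expectation while the penalty is an expectation, so the two are handled separately. Second, the learned reward is treated as a further empirical process. Third, uniformity over policies is obtained from nets at every dyadic scale.

**Our contributions.** We remove all three features. One argument with two short lemmas replaces Lemmas 6–14 of the source paper and the likelihood bound that it imports. The result, Theorem 3, holds for every reward estimate and every interval of dual variables. It is free of the upper endpoint of that interval, and its multiplier of the reward error has no exponential factor. The source paper's Theorems 1 and 2 follow by comparing coefficients, under the reading set out in Remarks 1 and 2.

### 1.1 Related works

The closest work is the source paper, which contains the only earlier proof of these theorems that we know. Our ingredients come from three streams of literature. The contribution is the reduction that lets them give the whole proof.

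**Risk-sensitive learning.** The variational formula we use for the robust value is the optimized certainty equivalent of Ben-Tal & Teboulle (1986). Lee et al. (2020) derive learning bounds by adjoining its auxiliary variable to the hypothesis class. Li (2026) treats both dual variables as Lipschitz parameters when estimating the robust value of a fixed random variable. The source paper records the two-variable dual in its Appendix D but does not use it for regret.

**Contraction inequalities.** The inequality in Lemma 2 is not new: it follows from symmetrization and the vector contraction inequality of Maurer (2016). Our proof adapts his two-point argument, which extends that of Meir & Zhang (2003). We apply it directly to the observations, so the symmetrization step disappears.

**Reward estimation.** Lemma 1 follows the strong convexity argument of Shah et al. (2015) and Zhu et al. (2023). The Gaussian linearization in its proof is the one used by Hsu et al. (2012).

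## 2 DISTRIBUTIONALLY ROBUST ALIGNMENT

**Assumption 1.** *We have $\|\psi(s,a)\|\le U$ for all $(s,a)$, and $\phi^*\in\Phi_B=\{\phi\in\mathbb R^d:\|\phi\|\le B\}$.*

Write $b=BU$. The policies are $\pi_\theta(a\mid s)\propto\exp\langle\theta,\psi(s,a)\rangle$, where $\theta$ ranges over a compact convex set $\Theta\subseteq\Phi_B$ containing $\theta_0$. This covers both classes of the source paper.

**Example 1** (Log-linear policy class)**.** *Take $\Theta=\{\theta\in\Phi_B:\langle\mathbf 1,\theta\rangle=0\}$.*

**Example 2** (Frozen-backbone, last-layer LLM policy class)**.** *For next-token prediction from a hidden state $H(s)$, take $\psi(s,a)=H(s)\otimes e_a$ and $\Theta=\{\mathrm{vec}(W):\mathbf 1^\top W=0,\ \|W\|_F\le B\}$.*

### 2.1 Distributionally robust alignment formulation

The two formulations differ only in the score $q_\phi$ assigned to a response.

| Formulation | $q_\phi(s,a)$ | $R$ | $G$ |
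|---|---|---|---|
| Context shift (CoRAL) | $r_\phi(s,a)$ | $2b$ | $U$ |
| Joint shift (JoRAL) | $\mathbb E_{A'\sim\pi_{\theta_0}(\cdot\mid s)}\,\sigma\big(r_\phi(s,a)-r_\phi(s,A')\big)$ | $\min\{1,b\}$ | $U/2$ |

Since $\sigma$ is $\frac14$-Lipschitz with values in $[0,1]$, in each case there is a constant $m$ such that
$$q_\phi\in[m,m+R],\qquad |q_\phi-q_{\phi'}|\le G\|\phi-\phi'\|\qquad\text{for all }\phi,\phi'\in\Phi_B.\tag{1}$$

Set $X_{\theta,\phi}(s)=\sum_a\pi_\theta(a\mid s)q_\phi(s,a)$ and $K_\theta(s)=D_{\rm KL}(\pi_\theta(\cdot\mid s)\|\pi_{\theta_0}(\cdot\mid s))$. Fix $\delta>0$ and $0<\underline\alpha<\bar\alpha$. For a context distribution $\mu$, write $\mu f=\int f\,d\mu$ and define
$$J(\theta;\mu,\phi)=\max_{\alpha\in[\underline\alpha,\bar\alpha]}\Big\{-\alpha\log\mu\, e^{-X_{\theta,\phi}/\alpha}-\alpha\delta\Big\}-\beta\,\mu K_\theta.\tag{2}$$
The robust value $J(\theta;P,\phi^*)$ is denoted $\mathcal V(\pi_\theta)$ for context shift and $\mathcal Q(\pi_\theta)$ for joint shift. In the latter case the dual variable is named $\lambda$. In both cases,
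$$\mathrm{Regret}(\pi_\theta)=\max_{\theta'\in\Theta}J(\theta';P,\phi^*)-J(\theta;P,\phi^*).$$

**Remark 1** (Dual form)**.** The source paper introduces $\mathcal V$ and $\mathcal Q$ as worst-case values over KL balls. It identifies them with (2) in its Lemmas 1 and 2, and its regret proofs use only (2). We take (2) as the definition, so our results cover the worst-case values whenever that identification holds. For joint shift the identification can fail, and Theorem 2 can then be false for the worst-case value (Appendix E.1).

**Remark 2** (Endpoints)**.** The source paper asserts that a suitable dual interval exists and leaves its lower endpoint unspecified. An interval containing the dual maximizers still contains them when that endpoint is decreased. To recover the stated constants, we therefore normalize
$$\underline\alpha\le\min\{2,\ \bar\alpha/4\}\quad\text{for CoRAL},\qquad \underline\lambda\le\min\{1/b,\ U\bar\lambda/3\}\quad\text{for JoRAL}.\tag{3}$$
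Some normalization is necessary, because the inequality of Theorem 2 does not hold for arbitrary intervals (Appendix E.2). Theorem 3 does not use (3).

## 3 ROBUST ALIGNMENT ALGORITHMS

### 3.1 Reward model estimation via MLE

The maximum likelihood estimator (MLE) $\hat\phi$ minimizes
$$\ell_{\mathcal D}(\phi)=\sum_{i=1}^n\big[\log(1+e^{\langle\phi,x_i\rangle})-w_i\langle\phi,x_i\rangle\big]$$
over $\Phi_B$. Let $\Sigma_{\mathcal D}=\frac1n\sum_ix_ix_i^\top$. Let $\kappa=1/(2+e^{2b}+e^{-2b})$, the minimum of $\sigma'$ on the range $[-2b,2b]$ of reward differences. The following lemma is proved in Appendix D.1.

**Lemma 1.** *For $\rho>0$ and $\Delta\in(0,1)$, with probability at least $1-\Delta$,*
$$\|\hat\phi-\phi^*\|_{\Sigma_{\mathcal D}+\rho I}^2\le\frac{d+\log(1/\Delta)}{\kappa^2n}+4\rho B^2.$$

### 3.2 Distributionally robust alignment

Let $P_n$ be the empirical distribution of $s_1,\dots,s_n$. With their respective scores, CoRAL and JoRAL return $\pi_{\hat\theta}$, where
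$$\hat\theta\in\arg\max_{\theta\in\Theta}J(\theta;P_n,\hat\phi).\tag{4}$$
As in the source paper's proofs, the guarantees concern a global maximizer.

### 3.3 Theoretical results

We first state the two theorems of the source paper. Let $\Delta\in(0,1)$, $\gamma=1/(2+e^b+e^{-b})$ and $0<\rho\le1/(B^2\gamma^2n)$. The last condition is the normalization of $\rho$ behind the term $d+1$ in
$$\mathcal E=\big\|(\Sigma_{\mathcal D}+\rho I)^{-1/2}\big\|\sqrt{\frac{d+1+\log(4/\Delta)}{\gamma^2n}}.$$

**Theorem 1** (Sample Complexity of CoRAL)**.** *Let $C_1=\bar\alpha e^{2b/\underline\alpha}$ and $C_2=2\sinh(2b/\underline\alpha)$. Under Assumption 1 and (3), with probability at least $1-\Delta$,*
$$\begin{aligned}\mathrm{Regret}(\pi^{\rm CoRAL})\le{}&20b\Big(\frac{C_1(1+4b)}{\underline\alpha}+\beta b\Big)\sqrt{\frac{d\log2}{n}}+\Big(\frac{bC_1}{2\underline\alpha}+2\beta b^2+C_2\Big)\sqrt{\frac{2\log(4/\Delta)}n}\\&+\frac{C_1+2\beta b^2+C_2}{2\sqrt n}+\frac{C_1U}{\underline\alpha}\,\mathcal E.\end{aligned}$$

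**Theorem 2** (Sample Complexity of JoRAL)**.** *Let $C_3=\bar\lambda e^{1/\underline\lambda}$. Under Assumption 1 and (3), with probability at least $1-\Delta$,*
$$\begin{aligned}\mathrm{Regret}(\pi^{\rm JoRAL})\le{}&\Big(\frac{25C_3b}{\underline\lambda}+20\beta b^2\Big)\sqrt{\frac{d\log2}{n}}+(C_3+2\beta b^2)\sqrt{\frac{2\log(4/\Delta)}n}\\&+\frac{\beta b^2+2.5C_3}{\sqrt n}+\frac{C_3U^2}{2\underline\lambda}\,\mathcal E.\end{aligned}$$

Both are consequences of one bound, proved in Appendix C.

**Theorem 3** (Common regret bound)**.** *Take either score and any $0<\underline\alpha<\bar\alpha$, and set*
$$L=\tfrac12(b+3)R\,e^{R/\underline\alpha}+2\beta b^2,\qquad M=\underline\alpha\,(e^{R/\underline\alpha}-1)+2\beta b^2.$$
*Under Assumption 1, with probability at least $1-\Delta$, every $\hat\phi\in\Phi_B$ and every corresponding maximizer $\hat\theta$ in (4) satisfy*
$$\mathrm{Regret}(\pi_{\hat\theta})\le5L\sqrt{\frac dn}+M\sqrt{\frac{2\log(1/\Delta)}n}+2G\|\hat\phi-\phi^*\|.$$

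For an interval outside (3), Theorem 3 and Lemma 1 still give the rates of Theorems 1 and 2, with $\kappa$ in place of $\gamma$ in the reward term. Any other bound on $\|\hat\phi-\phi^*\|$ can be substituted, including the one that the source paper imports.

## A NOTATIONS

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|x\|_\Sigma^2=x^\top\Sigma x$. We write $\sigma(x)=1/(1+e^{-x})$ and $x_+=\max\{x,0\}$. The vector $\xi$ is standard Gaussian and independent of everything else, so $\mathbb E\langle\xi,v\rangle_+=\|v\|/\sqrt{2\pi}$.

We use two classical inequalities.

- **Hoeffding's lemma** (Hoeffding, 1963). If $Y$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{tY}\le e^{t^2/8}$ for all real $t$.
- **Bounded differences** (McDiarmid, 1989). Suppose a function $F$ of $n$ independent variables changes by at most $c$ when one variable is changed. Then $F\le\mathbb EF+c\sqrt{n\log(1/\Delta)/2}$ with probability at least $1-\Delta$.

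## B CONCLUSION

CoRAL and JoRAL are approximate maximizers of a sample average that is Lipschitz in $d+2$ parameters. Reward estimation affects only the accuracy of that maximization. Like the original theorems, our results concern exact solutions of (4) over softmax policies with fixed features. They do not address the convergence of PPO or full-network fine-tuning.

## C DEFERRED PROOFS ON ROBUST ALIGNMENT

### C.1 Proof of Theorem 3

We need one helper result, proved in Appendix D.2.

**Lemma 2** (Gaussian replacement)**.** *Let $\mathcal Z\subset\mathbb R^k$ be compact. Let $g_z(s)$ be bounded, measurable in $s$, and $L$-Lipschitz in $z\in\mathcal Z$. Then*
$$\mathbb E\sup_{z\in\mathcal Z}(P_n-P)g_z\le L\sqrt{\frac{2\pi}n}\ \mathbb E\sup_{z\in\mathcal Z}\langle\xi,z\rangle.$$

*Proof of Theorem 3.* Write $X_\theta=X_{\theta,\phi^*}$ and $\varepsilon=2G\|\hat\phi-\phi^*\|$.

**Reward error.** The map $X\mapsto-\alpha\log P_ne^{-X/\alpha}$ is monotone and commutes with adding constants, so it is 1-Lipschitz in the supremum norm. By (1), replacing $\hat\phi$ with $\phi^*$ changes the objective in (4) by at most $\varepsilon/2$. Hence $\hat\theta$ maximizes $J(\cdot\,;P_n,\phi^*)$ to within $\varepsilon$.

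**Reduction to one process.** Encode $(\theta,\eta,\alpha)\in\Theta\times[m,m+R]\times[\underline\alpha,\bar\alpha]$ as
$$z=\Big(\frac\theta B,\ \frac{\eta-m}R,\ \frac{\underline\alpha}\alpha\Big).$$
These points form a compact convex set $\mathcal Z$ inside the product of the unit ball of $\mathbb R^d$ with $[0,1]^2$. Define
$$g_z(s)=-\int_0^{\eta-X_\theta(s)}e^{u/\alpha}\,du-\beta K_\theta(s),\qquad f_z=\eta-\alpha\delta+g_z.$$
For every distribution $\mu$,
$$\mu f_z=\eta+\alpha-\alpha e^{\eta/\alpha}\mu\,e^{-X_\theta/\alpha}-\alpha\delta-\beta\,\mu K_\theta.$$
This is concave in $\eta$ and stationary at $\eta=-\alpha\log\mu\,e^{-X_\theta/\alpha}$, which lies in $[m,m+R]$. Substitution gives $J(\theta;\mu,\phi^*)=\max_{\eta,\alpha}\mu f_z$.

Fix a maximizer $z^*$ of $Pf_z$. Let $\hat z$ maximize $P_nf_z$ subject to $\theta=\hat\theta$. The first step gives $P_n(f_{\hat z}-f_{z^*})+\varepsilon\ge0$. Since $P_n-P$ vanishes on constants,
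$$\mathrm{Regret}(\pi_{\hat\theta})\le P(f_{z^*}-f_{\hat z})\le F+\varepsilon,\qquad F:=\sup_{z\in\mathcal Z}(P_n-P)(g_z-g_{z^*}).\tag{5}$$
The variable $F$ does not involve $\hat\phi$.

**Lipschitz constant and range.** Fix $s$ and take covariances under $\pi_\theta(\cdot\mid s)$. Differentiating the softmax gives
$$\nabla_\theta X_\theta=\mathrm{Cov}(q_{\phi^*},\psi),\qquad\nabla_\theta K_\theta=\mathrm{Cov}(\langle\theta-\theta_0,\psi\rangle,\psi).$$
By Cauchy–Schwarz, $\|\mathrm{Cov}(h,\psi)\|\le U\sqrt{\mathrm{Var}\,h}$. Therefore $\|\nabla X_\theta\|\le RU/2$ and $\|\nabla K_\theta\|\le U^2\|\theta-\theta_0\|\le2BU^2$. Integrating from $\theta_0$ gives $0\le K_\theta\le U^2\|\theta-\theta_0\|^2/2\le2b^2$.

Because $|\eta-X_\theta|\le R$, the derivatives of $g_z(s)$ in the three blocks of $z$ have norms at most
$$\tfrac12bRe^{R/\underline\alpha}+2\beta b^2,\qquad Re^{R/\underline\alpha},\qquad\int_0^R\frac u{\underline\alpha}\,e^{u/\underline\alpha}\,du\le Re^{R/\underline\alpha}.$$
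The last two blocks together have norm at most $\frac32Re^{R/\underline\alpha}$, so $g_z(s)$ is $L$-Lipschitz in $z$.

Now fix $z$ and vary $s$. The limit $\eta-X_\theta(s)$ stays in a subinterval of $[-R,R]$ of length $R$, and the integrand $e^{u/\alpha}$ is increasing. Thus $g_z(s)$ varies by at most $\int_0^Re^{u/\underline\alpha}du+2\beta b^2=M$.

**Concentration.** Since $z^*$ is deterministic, $(P_n-P)g_{z^*}$ has mean zero. Lemma 2 gives
$$\mathbb EF\le L\sqrt{\frac{2\pi}n}\Big(\sqrt d+\frac2{\sqrt{2\pi}}\Big)\le5L\sqrt{\frac dn}.$$
Changing one context changes $F$ by at most $2M/n$. Hence $F\le\mathbb EF+M\sqrt{2\log(1/\Delta)/n}$ with probability at least $1-\Delta$. Combining this with (5) proves the theorem. □

### C.2 Proof of Theorems 1 and 2

Apply Theorem 3 and Lemma 1, each with failure probability $\Delta/2$. We have $1/\kappa\le e^b/\gamma$ and $d+4+\log(2/\Delta)\le2(d+1+\log(4/\Delta))$. Lemma 1 therefore gives
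$$\|\hat\phi-\phi^*\|\le\sqrt2\,e^b\,\mathcal E.$$
It remains to compare coefficients, using $\sqrt{\log2}>4/5$.

**CoRAL.** By (3), $C_1/\underline\alpha\ge4e^{2b/\underline\alpha}\ge4e^b$. With $e^t-1\le te^t$, we obtain
$$\begin{aligned}5L&=5b(b+3)e^{2b/\underline\alpha}+10\beta b^2\le16b\Big(\frac{C_1(1+4b)}{\underline\alpha}+\beta b\Big),\\ M&\le2be^{2b/\underline\alpha}+2\beta b^2\le\frac{bC_1}{2\underline\alpha}+2\beta b^2,\\ 2G\|\hat\phi-\phi^*\|&\le2\sqrt2\,e^bU\mathcal E\le\frac{C_1U}{\underline\alpha}\,\mathcal E.\end{aligned}$$

**JoRAL.** Here $R\le1$ and $(b+3)R\le4b$. By (3), $C_3U/\underline\lambda\ge3e^b$. Hence
$$5L\le\frac{10C_3b}{\underline\lambda}+10\beta b^2,\qquad M\le C_3+2\beta b^2,\qquad2G\|\hat\phi-\phi^*\|\le\sqrt2\,e^bU\mathcal E\le\frac{C_3U^2}{2\underline\lambda}\,\mathcal E.$$

In each theorem, the first, second and fourth terms thus already bound the regret. □

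## D PROOF OF HELPER LEMMAS

### D.1 Proof of Lemma 1

Condition on $x_1,\dots,x_n$. Put $u_i=\langle\hat\phi-\phi^*,x_i\rangle$ and $y_i=w_i-\sigma(\langle\phi^*,x_i\rangle)$. Let $\Pi$ be the orthogonal projection onto the subspace $\{(\langle v,x_i\rangle)_{i\le n}:v\in\mathbb R^d\}$, which contains $u$ and has dimension at most $d$.

Optimality on the convex set $\Phi_B$ gives $\langle\nabla\ell_{\mathcal D}(\hat\phi),\hat\phi-\phi^*\rangle\le0$. Together with $\sigma'\ge\kappa$ on $[-2b,2b]$, this yields
$$\kappa\|u\|^2\le\sum_i\big(\sigma(\langle\hat\phi,x_i\rangle)-\sigma(\langle\phi^*,x_i\rangle)\big)u_i\le\langle y,u\rangle\le\|\Pi y\|\,\|u\|.$$
The $y_i$ are independent and centered, and each lies in an interval of length one. By Gaussian integration and Hoeffding's lemma,
$$\mathbb Ee^{\kappa^2\|u\|^2}\le\mathbb Ee^{\|\Pi y\|^2}=\mathbb Ee^{\sqrt2\langle\Pi\xi,y\rangle}\le\mathbb Ee^{\|\Pi\xi\|^2/4}\le2^{d/2}.$$
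Markov's inequality gives $\kappa^2\|u\|^2\le d+\log(1/\Delta)$ with probability at least $1-\Delta$. Finally, $\|\hat\phi-\phi^*\|^2_{\Sigma_{\mathcal D}+\rho I}\le\|u\|^2/n+4\rho B^2$. □

### D.2 Proof of Lemma 2

By continuity and monotone convergence, we may assume that $\mathcal Z$ is finite. Let $S\sim P$ and $\zeta=\sqrt{2\pi}L\xi$. We claim that every $h:\mathcal Z\to\mathbb R$ satisfies
$$\mathbb E\max_z\big[h(z)+g_z(S)-Pg_z\big]\le\mathbb E\max_z\big[h(z)+\langle\zeta,z\rangle\big].\tag{6}$$

Let $Z=Z(S)$ attain the maximum on the left, with ties broken in a fixed order. Let $Z'$ be a copy of $Z$ independent of $S$. Then $\mathbb E[Pg_Z]=\mathbb E\,g_{Z'}(S)$, so the left side of (6) equals
$$\mathbb Eh(Z)+\mathbb E\big[g_Z(S)-g_{Z'}(S)\big]\le\mathbb Eh(Z)+L\,\mathbb E\|Z-Z'\|.$$
On the right side, choose $z=Z$ if $\langle\zeta,Z-Z'\rangle\ge0$, and $z=Z'$ otherwise. Given distinct $Z$ and $Z'$, each is chosen with probability $1/2$. Since $\mathbb E\langle\zeta,Z'\rangle=0$, the right side is at least
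$$\tfrac12\mathbb E[h(Z)+h(Z')]+\mathbb E\langle\zeta,Z-Z'\rangle_+=\mathbb Eh(Z)+L\,\mathbb E\|Z-Z'\|.$$
This proves (6).

Now take independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$. Replace $g_z(s_i)-Pg_z$ by $\langle\zeta_i,z\rangle$ for $i=1,\dots,n$ in turn. At each step, apply (6) conditionally on the other summands, with $h$ equal to their sum. This gives
$$\mathbb E\max_z\sum_{i=1}^n\big(g_z(s_i)-Pg_z\big)\le\mathbb E\max_z\Big\langle\sum_{i=1}^n\zeta_i,z\Big\rangle=L\sqrt{2\pi n}\ \mathbb E\max_z\langle\xi,z\rangle.$$
Dividing by $n$ completes the proof. □

## E TECHNICAL DETAILS OF THE JoRAL STATEMENT

This appendix justifies Remarks 1 and 2 and is not used in the proofs above.

Fix any dual interval. Take $\beta=0$, $d=2$, two equally likely contexts and two responses $\pm$, with $\psi(1,\pm)=\pm Ue_1$ and $\psi(2,\pm)=\mp Ue_2$. For $k>0$, let $v=(k/U)(1,-1)$ and $B=\|v\|$. Example 1 becomes $\Theta=\{tv:|t|\le1\}$, and $\pi_{tv}$ plays $+$ with probability $p_t=\sigma(2kt)$. If $\theta_0=t_0v$, the joint-shift score gives
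$$X_{tv,\phi}(s)=\tfrac12+(p_t-p_{t_0})\,c_s(\phi),\qquad c_s(\phi)=\sigma(2r_\phi(s,+))-\tfrac12.$$
With $c=\frac12\tanh k$, we have $c_s(\pm v)=\pm c$ and $p_{\pm1}=\frac12\pm c$.

### E.1 The worst-case value

The source paper's worst-case value minimizes $\mathbb E_{Q_S}X_{\theta,\phi}$ over pairs $(Q_S,\phi)$ whose data distribution is within KL divergence $\delta$ of the true one. Take $k=U=1$, $\theta_0=0$, $\phi^*=v$ and $\delta=2$. The pair $(P,-v)$ is feasible, since its log-likelihood ratio is at most 2. Thus $\pi_v$ has worst-case value at most $\frac12-c^2$, while $\pi_{\theta_0}$ has worst-case value $\frac12$.

As $n\to\infty$, we have $\Sigma_{\mathcal D}\to I$, so $\hat\phi\to v$ in probability by Lemma 1. Once both $c_s(\hat\phi)$ are positive, the objective in (4) is strictly increasing in $t$, and JoRAL returns $\pi_v$. Its worst-case regret is then at least $c^2$, while the bound in Theorem 2 tends to zero.

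### E.2 The endpoints

Now use the value (2). Take $U=k^{-2}$, $\theta_0=-v$, $\phi^*=\pm v$, $n=\lfloor e^{2k}/4\rfloor$, $\rho=1/(B^2\gamma^2n)$ and $\Delta=1/8$.

With probability at least $1-2ne^{-2k}\ge\frac12$, the response $+$ never occurs in $\mathcal D$. On this event the data have the same law under both signs of $\phi^*$. The regrets of any policy under the two signs sum to $2c^2$. For one sign, the regret is therefore at least $c^2$ with probability at least $1/4>\Delta$.

As $k\to\infty$, we have $c^2\to1/4$. However, $b=\sqrt2k$ and $U^2\mathcal E=O(U^2B)=O(1/k)$, so the bound in Theorem 2 tends to zero. Its endpoints must therefore depend on the instance, as they do in (3).
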